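\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,square]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ind}{\mathbf 1}

\title{A Short Proof for Variance Reduction with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jiang, Yu, and Li that ordered recursive momentum, with delays of at most $\tau$ rounds, reaches an $\epsilon$-stationary point using $O(1+\sigma^2\epsilon^{-2}+L\Delta_f(1+\sigma/\epsilon+\tau)\epsilon^{-2})$ stochastic gradients. The algorithm, assumptions, and numerical constants are unchanged, and delays may depend on the samples. We sort the estimation error at the random output index by the age of the corrections. Every term is at most one correction in mean square, and all terms after the first $\tau$ are orthogonal. This removes the auxiliary estimator, its variance recursion, and the separate analysis of missing responses. The same argument proves their two bounded-delay theorems for finite sums.
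\end{abstract}

\section{Introduction}

This paper concerns the analysis of non-convex variance reduction when gradients arrive late. SARAH, SPIDER, and STORM track the gradient by adding one sampled correction per step \citep{nguyen2017,fang2018,cutkosky2019}. Ordered momentum adapts such recursions to delays by weighting each response according to when it was requested \citep{shi2024,dahan2026}. For an ordered STORM estimator, \citet[Theorem~1]{jiang2026} prove that
\[
O\!\left(1+\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta_f}{\epsilon^2}\left(1+\frac\sigma\epsilon+\tau\right)\right)
\]
evaluations suffice for $\E\norm{\nabla f(x_R)}^2\le\epsilon^2$, with noise level $\sigma$, average-smoothness constant $L$, initial gap $\Delta_f$, and maximum delay $\tau$.

Their proof is the only one we know. Like \citet{dahan2026}, they compare the estimator with an auxiliary one that receives every correction immediately. The auxiliary error is controlled by the usual STORM variance recursion \citep[see][Lemma~2.1]{liu2020}, which needs a moment bound for centered corrections. The missing responses need a second moment bound, for uncentered corrections, and a double-counting argument. Both estimates are summed over time and inserted into the descent inequality, whose terms are then bounded individually.

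Our proof rests on two observations. First, noise and delay can be charged to the same quantity. A correction that has arrived contributes its noise to the error, and one that has not contributes the negative of its mean. By Pythagoras' theorem, the second moment of the correction covers both cases together. The error is therefore a geometrically weighted sum of vectors with a common norm bound, all but $\tau$ of them orthogonal. We never need to know which responses are missing, or to estimate the variance of a correction. Second, if the guarantee failed, then $\sigma$ would be at most $\sigma/\epsilon$ times the root-mean-square gradient. The additive noise terms then become relative errors, and one application of the descent inequality gives a contradiction.

Several ingredients are borrowed. The descent inequality is standard \citep{liu2020,li2021}. Received noise is separated from missing means in \citet[Appendix~A]{jiang2026}, under the extra assumption that each arrival time is fixed before its sample is drawn; we do not need that assumption. Applying the triangle inequality and orthogonality to an unrolled momentum error is familiar from \citet{cutkosky2020}. Comparing noise with the gradient is the idea of the strong growth condition \citep{schmidt2013}, and closing a loop of norm bounds is a small-gain argument, as in \citet{nedic2017}. What we add is the decomposition by age at the output index and the resulting proof.

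Section~\ref{sec:stochastic} proves the stochastic theorem. Section~\ref{sec:finite} reuses the argument for finite sums, with or without refresh waits. No result from the cited papers is used without proof. We do not treat the extensions in Section~6 and Appendix~A of \citet{jiang2026}, which make different assumptions on the feedback.

\section{Problem Setting}
\label{sec:setting}

Let $f:\R^d\to\R$ be a differentiable, possibly non-convex objective, and fix a starting point $x_0$.

\begin{assumption}[Lower boundedness]
\label{ass:lower}
There is a finite $\Delta_f$ with $f(x_0)-\inf_xf(x)\le\Delta_f$.
\end{assumption}

The methods below make $T$ updates and output $x_R$, where $R$ is uniform on $\{0,\ldots,T-1\}$ and independent of the run. Write $g_t=\nabla f(x_t)$. For a random vector $X$, let
\[
\rms X=\bigl(\E\norm X^2\bigr)^{1/2},
\]
where the expectation includes $R$. This is the norm of the inner product $\E\inner XY$, and orthogonality always refers to that inner product.

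\subsection{Delayed two-point queries}

In round $t$, the server forms a gradient estimate $v_t$ and sets
\begin{equation}
x_{t+1}=x_t-\eta v_t.
\label{eq:update}
\end{equation}
Task $t$ then computes a correction $\delta_t$ by evaluating a fresh sample at both $x_t$ and $x_{t+1}$. Here \emph{fresh} means independent of the $\sigma$-field $\F_t$ generated by $x_0,\ldots,x_{t+1}$ and all earlier samples. The server can use $\delta_t$ from a random round $A_t$ onward. For a fixed integer $\tau\ge0$, we assume
\begin{equation}
t+1\le A_t\le t+1+\tau.
\label{eq:delay}
\end{equation}
The order of arrivals is arbitrary, and $A_t$ may depend on the sample of task $t$.

\subsection{The descent inequality}

Throughout the paper, we abbreviate
\[
G=\rms{g_R},\qquad V=\rms{v_R}.
\]
In this notation the desired guarantee is $G\le\epsilon$.

\begin{lemma}
\label{lem:descent}
Let $f$ be $L$-smooth and satisfy Assumption~\ref{ass:lower}. If $\eta>0$ and every $v_t$ is square integrable, then
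\begin{equation}
G^2+(1-L\eta)V^2\le\frac{2\Delta_f}{\eta T}+\rms{v_R-g_R}^2.
\label{eq:descent}
\end{equation}
\end{lemma}

\begin{proof}
By smoothness, $\eta\inner{g_t}{v_t}\le f(x_t)-f(x_{t+1})+\frac12L\eta^2\norm{v_t}^2$. Averaging over $t<T$ and then taking expectations, we get $2\E\inner{g_R}{v_R}\le2\Delta_f/(\eta T)+L\eta V^2$. The left side equals $G^2+V^2-\rms{v_R-g_R}^2$.
\end{proof}

\section{Variance Reduction for Stochastic Optimization}
\label{sec:stochastic}

In this section, $f(x)=\E_\xi f(x;\xi)$.

\begin{assumption}[Stochastic oracle]
\label{ass:oracle}
There are $\sigma\ge0$ and $L>0$ such that, for all $x$ and $y$,
\begin{gather*}
\E_\xi\nabla f(x;\xi)=\nabla f(x),\qquad
\E_\xi\norm{\nabla f(x;\xi)-\nabla f(x)}^2\le\sigma^2,\\
\E_\xi\norm{\nabla f(x;\xi)-\nabla f(y;\xi)}^2\le L^2\norm{x-y}^2.
\end{gather*}
\end{assumption}

It follows from Jensen's inequality that $f$ is $L$-smooth.

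\subsection{The method}

Algorithm~\ref{alg:online} restates Algorithm~1 of \citet{jiang2026}. Fix $0<\alpha<1$ and put $\beta=1-\alpha$. The correction computed from the sample $\xi_t$ is
\begin{equation}
\delta_t=\bigl(\nabla f(x_{t+1};\xi_t)-\nabla f(x_t;\xi_t)\bigr)+\alpha\nabla f(x_t;\xi_t).
\label{eq:correction}
\end{equation}
We say that $\delta_{t-k}$ has \emph{age} $k$ in round $t$. Indexed by age, the estimator is
\begin{equation}
v_t=\beta^tv_0+\sum_{k=1}^t\beta^{k-1}\ind_{\{A_{t-k}\le t\}}\delta_{t-k}.
\label{eq:estimator}
\end{equation}

\begin{algorithm}[H]
\caption{Delayed recursive momentum \citep{jiang2026}}
\label{alg:online}
\begin{algorithmic}[1]
\Require $x_0$, positive integers $T,B$, parameters $\eta,\alpha$
\State Let $v_0$ be the mean of $B$ independent stochastic gradients at $x_0$.
\For{$t=0,\ldots,T-1$}
  \State Form $v_t$ by \eqref{eq:estimator} and $x_{t+1}$ by \eqref{eq:update}.
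  \State Request the correction \eqref{eq:correction} with a fresh sample $\xi_t$.
\EndFor
\State Output $x_R$.
\end{algorithmic}
\end{algorithm}

Assumption~\ref{ass:oracle} makes $\E_\xi\norm{\nabla f(x;\xi)}^2$ grow at most quadratically in $\norm x$. By induction on $t$, all of $x_t,g_t,v_t,\delta_t$ are square integrable, so every norm below is finite.

\subsection{Convergence guarantee}

\begin{theorem}[Jiang, Yu, and Li]
\label{thm:online}
Let Assumptions~\ref{ass:lower} and~\ref{ass:oracle} and the delay bound \eqref{eq:delay} hold. Given $\epsilon>0$, put $s=1+\sigma/\epsilon$ and
\begin{align*}
\eta&=\frac1{16L(s+\tau)},&
T&=\max\left\{1,\left\lceil\frac{64L\Delta_f(s+\tau)}{\epsilon^2}\right\rceil\right\},\\
\alpha&=\frac1{16s(s+\tau)},&
B&=\max\left\{1,\left\lceil\frac{16\sigma^2}{\epsilon^2}\min\left\{1,\frac1{\alpha T}\right\}\right\rceil\right\}.
\end{align*}
Then the output of Algorithm~\ref{alg:online} satisfies $\E\norm{\nabla f(x_R)}^2\le\epsilon^2$. The number of gradient evaluations requested, finished or not, is
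\begin{equation}
B+2T\le3+\frac{16\sigma^2}{\epsilon^2}+\frac{128L\Delta_f}{\epsilon^2}\left(1+\frac\sigma\epsilon+\tau\right).
\label{eq:cost}
\end{equation}
\end{theorem}

\subsection{Estimation error}

\begin{lemma}
\label{lem:error}
Under Assumption~\ref{ass:oracle} and \eqref{eq:delay}, Algorithm~\ref{alg:online} satisfies
\begin{equation}
\rms{v_R-g_R}\le\rms{\beta^R(v_0-g_0)}+\left(\tau+\frac1{\sqrt\alpha}\right)\rms{\delta_R}.
\label{eq:error}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_j=\E[\delta_j\mid\F_j]$. For $k\ge1$, define the error of age $k$ by
\begin{equation}
Z_k=\ind_{\{A_{R-k}\le R\}}\delta_{R-k}-\mu_{R-k}\quad\text{if }k\le R,
\qquad Z_k=0\quad\text{otherwise}.
\label{eq:age}
\end{equation}
Since $\mu_j=g_{j+1}-\beta g_j$, we have $g_t=\beta^tg_0+\sum_{k=1}^t\beta^{k-1}\mu_{t-k}$. Subtract this from \eqref{eq:estimator} at $t=R$:
\begin{equation}
v_R-g_R=\beta^R(v_0-g_0)+\sum_{k=1}^{T-1}\beta^{k-1}Z_k.
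\label{eq:expansion}
\end{equation}

\emph{(a) Every $Z_k$ satisfies $\rms{Z_k}\le\rms{\delta_R}$.}
When $R=j+k$, the vector $Z_k$ is either $\delta_j-\mu_j$ or $-\mu_j$. Whichever occurs, its squared length is at most the sum of theirs. Hence
\[
\E\norm{Z_k}^2
\le\frac1T\sum_{j=0}^{T-1}\E\left[\norm{\delta_j-\mu_j}^2+\norm{\mu_j}^2\right]
=\frac1T\sum_{j=0}^{T-1}\E\norm{\delta_j}^2=\E\norm{\delta_R}^2.
\]

\emph{(b) The $Z_k$ with $k>\tau$ are pairwise orthogonal, even conditionally on $R$.}
Let $\tau<k<l$ and fix $R=t$. We may assume $t\ge l$, since otherwise $Z_l=0$. By \eqref{eq:delay}, both corrections have arrived. Thus $Z_k=\delta_{t-k}-\mu_{t-k}$ has mean zero given $\F_{t-k}$, while $Z_l=\delta_{t-l}-\mu_{t-l}$ is $\F_{t-k}$-measurable.

By (a) and the triangle inequality, the terms of \eqref{eq:expansion} with $k\le\tau$ have a sum of norm at most $\tau\rms{\delta_R}$. By (a), (b), and $\sum_{k\ge0}\beta^{2k}\le1/\alpha$, those with $k>\tau$ have a sum of norm at most $\rms{\delta_R}/\sqrt\alpha$.
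\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

The count \eqref{eq:cost} follows from $\max\{1,\lceil z\rceil\}\le1+z$ for $z\ge0$. For the accuracy, suppose that $G>\epsilon$, so that $G+\sigma\le sG$. We bound the three quantities on the right of \eqref{eq:error}.

The independence of $R$ and the choice of $B$ give
\[
\rms{\beta^R(v_0-g_0)}^2\le\frac{\sigma^2}B\,\E\beta^{2R}
\le\frac{\sigma^2}B\min\left\{1,\frac1{\alpha T}\right\}\le\frac{\epsilon^2}{16}\le\frac{G^2}{16}.
\]
The arithmetic--geometric mean inequality gives
\[
\tau+\frac1{\sqrt\alpha}=\tau+4\sqrt{s(s+\tau)}\le4s+3\tau\le\frac1{4L\eta}.
\]
The triangle inequality in \eqref{eq:correction}, Assumption~\ref{ass:oracle}, and the identity $\alpha s=L\eta$ give
\[
\rms{\delta_R}\le L\eta V+\alpha(G+\sigma)\le L\eta(V+G).
\]
Therefore $\rms{v_R-g_R}\le G/2+V/4$. Since $L\eta\le1/16$ and $2\Delta_f/(\eta T)\le\epsilon^2/2$, Lemma~\ref{lem:descent} yields
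\[
G^2+\frac{15}{16}V^2\le\frac{\epsilon^2}2+\left(\frac G2+\frac V4\right)^2
\le\frac{\epsilon^2}2+\frac{G^2}2+\frac{V^2}8.
\]
This forces $G\le\epsilon$, a contradiction. \qed

\section{Variance Reduction for Finite-Sum Optimization}
\label{sec:finite}

Facts (a) and (b) do not depend on the formula for the correction. They therefore apply also to $f=n^{-1}\sum_{i=1}^nf_i$.

\begin{assumption}[Finite-sum average smoothness]
\label{ass:finite}
There is $L>0$ such that $n^{-1}\sum_{i=1}^n\norm{\nabla f_i(x)-\nabla f_i(y)}^2\le L^2\norm{x-y}^2$ for all $x$ and $y$.
\end{assumption}

As before, $f$ is then $L$-smooth.

\subsection{The method}

Fix integers $q,b\ge1$ and $D\ge0$. The correction $\delta_t$ is now the mean of $\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ over $b$ fresh, independent, uniform indices $i$. The exact gradient $g_0$ is computed at the start. In each round $r=q,2q,\ldots$, the server requests $g_r$, which is assumed to be available for the update in round $r+D$. The update \eqref{eq:update} uses
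\begin{equation}
v_t=g_{r_t}+\sum_{k=1}^{t-r_t}\ind_{\{A_{t-k}\le t\}}\delta_{t-k},
\qquad
r_t=\max\left\{0,\ q\left\lfloor\frac{t-D}q\right\rfloor\right\}.
\label{eq:finite-estimator}
\end{equation}
For $D=0$ this is Algorithm~2 of \citet{jiang2026}, which waits at every refresh. For $D\ge1$ it is their Algorithm~3, which does not wait. In both cases, $0\le t-r_t\le m$, where $m=q+D-1$. Each $v_t$ takes finitely many values and so is square integrable.

\subsection{Convergence guarantee}

\begin{theorem}
\label{thm:finite}
Let Assumptions~\ref{ass:lower} and~\ref{ass:finite} and the delay bound \eqref{eq:delay} hold, and let
\begin{equation}
0<\eta\le\frac1{2L\bigl(1+\sqrt{(q+D)/b}+\min\{\tau,q+D-1\}\bigr)}.
\label{eq:finite-eta}
\end{equation}
For every $T\ge1$, the method \eqref{eq:finite-estimator} satisfies $\E\norm{\nabla f(x_R)}^2\le2\Delta_f/(\eta T)$ and requests at most $n\lceil T/q\rceil+2bT$ component gradients.
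\end{theorem}

\begin{remark}
This statement contains Theorems~2 and~3 of \citet{jiang2026}. Take $q=n$, $b=1$, equality in \eqref{eq:finite-eta}, and $T=\max\{1,\lceil2\Delta_f/(\eta\epsilon^2)\rceil\}$. Then $G\le\epsilon$, at a cost of at most
\[
n+3T=O\!\left(n+\frac{L\Delta_f}{\epsilon^2}\left(\sqrt n+\sqrt D+\min\{\tau,n+D-1\}\right)\right).
\]
\end{remark}

\subsection{Proof of Theorem~\ref{thm:finite}}

Define $Z_k$ by \eqref{eq:age}, where now $\mu_j=\E[\delta_j\mid\F_j]=g_{j+1}-g_j$. Telescoping from $r_R$ to $R$ gives
\[
v_R-g_R=\sum_{k=1}^m\ind_{\{k\le R-r_R\}}Z_k.
\]
By (a), convexity of the squared norm, and Assumption~\ref{ass:finite}, each term has norm at most $\rms{\delta_R}\le L\eta V$. The terms with $k>\tau$ are orthogonal by (b), because the new indicators depend only on $R$. These terms contain only centered corrections, each a mean of $b$ conditionally independent vectors, so their norms are at most $\rms{\delta_R-\mu_R}\le L\eta V/\sqrt b$. Consequently,
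\[
\rms{v_R-g_R}\le\left(\min\{\tau,m\}+\sqrt{m/b}\right)L\eta V\le\frac V2.
\]
Since $L\eta\le1/2$, Lemma~\ref{lem:descent} gives $G^2+V^2/2\le2\Delta_f/(\eta T)+V^2/4$, and the bound on $G^2$ follows. The run requests $\lceil T/q\rceil$ exact gradients at cost $n$ each and $T$ corrections at cost $2b$ each. \qed

\end{document}
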